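# Sliding covariance matrices of Gaussian white noise: an exact multiplicative cascade at the shortest window length

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-varying covariance matrices can be estimated by smoothing the logarithms of sample covariance matrices computed on short windows. We ask what noise enters the smoother when the windows slide. For independent Gaussian observations in $\mathbb R^d$ with constant covariance, and window length $L=d$, we show that the determinant of the sliding estimator is exactly a multiplicative cascade of independent Beta and chi-squared variables. This yields the autocovariance of the log-determinant in closed form, finite-sample thresholds for the traces of wavelet coefficients, and a variance reduction over disjoint windows by a factor that is asymptotically at least $\frac12\log d$. A duality transfers the cascade to $L=d+a$ on a stretch of $d-a$ consecutive windows. On this stretch, for fixed $a$ and $d\to\infty$, the normalised powers of the determinant in an explicit range converge to Gaussian multiplicative chaos, the determinant itself being critical. The maximum of the centred log-determinant is $2\log d-\frac32\log\log d+O_{\mathbb P}(1)$. Its minimum has three regimes, $a=0$, $a=1$ and $a\ge2$, and we find the limit law in the first two.

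**Keywords:** Sliding windows, log-Wishart distribution, wavelet thresholding, multiplicative cascades, log-correlated fields.

## 1 Introduction

In this paper, we study the noise of the sliding-window estimator of a covariance matrix. Bailly and von Sachs [3] estimate a time-varying covariance matrix by applying wavelet thresholding to the logarithms of local sample covariance matrices, which they call pilot estimators. Time resolution calls for a short window, while the logarithm requires a length $L\ge d$. The windows may be disjoint or may slide. In a bivariate simulation with constant covariance [3, Supplement E], the sliding pilot shows large low-frequency wavelet coefficients although there is no signal, and disjoint windows are recommended instead.

This raises a question: *which stochastic process does a sliding window make out of white noise, when it is as short as the dimension allows?* We answer it for the trace of the matrix logarithm, that is, the log-determinant. This is the statistic on which the trace thresholding rule of [9, 3] acts.

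For a single window, the log-determinant is a sum of independent log-chi-squared variables. Its high-dimensional behaviour is treated in [8], and its evolution as a matrix grows in [18]. For overlapping windows, the closest result we know is due to Dumitriu and Paquette [12]. They prove Gaussian limits for polynomial and other smooth spectral statistics of Wishart matrices with macroscopic overlaps. Their theorems do not cover the logarithm at the hard edge of the spectrum, nor the microscopic time lags that govern extreme values.

Our contribution has two parts. Both concern independent Gaussian data with constant covariance.

- First, we identify the whole process in finite dimension. For $L=d$, the sliding determinant is a product of independent factors indexed by time intervals (Theorem 2.1). This is a discrete form of the cascades that Barral and Mandelbrot [5] and Bacry and Muzy [2] constructed as models of multifractality. The factors come from partial correlations, whose independence is known from the work of Joe [14] and Lewandowski, Kurowicka and Joe [16]. What appears to be new is the resulting cascade in time, and a duality which carries it to longer windows (Proposition 2.2).

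- Second, for $L=d+a$ with $a$ fixed and $d\to\infty$, we determine the behaviour of $d-a$ consecutive windows. We prove convergence to Gaussian multiplicative chaos, including the critical case (Theorem 3.1), and locate both extremes up to bounded fluctuations (Theorem 3.2). Results of this type are known for characteristic polynomials of random matrices as functions of the spectral parameter; see, e.g., [21, 10, 11]. Here the index is the position of the window. Moreover, the depth of the minimum changes when just one observation is added to the shortest window, and again when a second is added.

Section 2 presents the cascade and its consequences for thresholding, and Section 3 the high-dimensional results. Section 4 gives numerical values and Section 5 concludes. Appendix A states the external tools, and all proofs are in the Supplementary Material.

### 1.1 Preliminaries

**Notation.** An *interval* $I$ is a finite set of consecutive integers, and its length $|I|$ is its cardinality. We write $\psi'$ for the trigamma function, so that $\mathrm{Var}[\log\chi^2_b]=\psi'(b/2)$. Constants $c,C$ may change from line to line. They may depend on $a$ and on a fixed exponent $\theta$, but not on $d$.

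### 1.2 Recalling Gaussian multiplicative chaos

Let $\mathcal N$ be Gaussian white noise on $\mathbb R\times(0,1]$ with control measure $dx\,(y^{-2}dy+\delta_1(dy))$, and put
$$\Phi_\epsilon(u)=\mathcal N\{(x,y):y\ge\epsilon,\ x\le u\le x+y\}.$$
The covariance of $\Phi_\epsilon$ at lag $h$ is $\log(1/\epsilon)+1-h/\epsilon$ for $0\le h\le\epsilon$, and $\log(1/h)$ for $\epsilon\le h\le1$. On $[0,1]$ define
$$\mathcal M_{\gamma,\epsilon}(du)=\exp\big(\gamma\Phi_\epsilon(u)-\tfrac{\gamma^2}{2}\mathrm{Var}[\Phi_\epsilon(u)]\big)\,du .$$
As $\epsilon\to0$, the following limits hold in probability on every subinterval:
$$\mathcal M_{\gamma,\epsilon}\to\mathcal M_\gamma\quad(0\le\gamma<\sqrt2),\qquad \sqrt{\log(1/\epsilon)}\,\mathcal M_{\sqrt2,\epsilon}\to\mathcal M_{\sqrt2}.\tag{1}$$
The limits are almost surely finite, nonzero and without atoms. These facts are due to Kahane [15] and, in the critical case $\gamma=\sqrt2$, to Duplantier, Rhodes, Sheffield and Vargas [13]. See [4, Section 1] for this particular field.

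## 2 The sliding pilot estimator as a cascade

**Assumption 1.** *We observe $X_t=\Sigma^{1/2}\varepsilon_t$, where $\Sigma$ is positive definite and $(\varepsilon_t)_{t\in\mathbb Z}$ are i.i.d. $N(0,I_d)$.*

This assumption is in force throughout. For $L\ge d$, the sliding pilot estimator and its trace noise are
$$\check S_k=L^{-1}\sum_{t=k+1}^{k+L}X_tX_t^\top,\qquad \zeta_k=\mathrm{Tr}\log\check S_k-\mathbf E[\mathrm{Tr}\log\check S_k].$$
The process $(\zeta_k)$ does not depend on $\Sigma$.

### 2.1 Exact representation

We state the representation for Gram determinants of $m\le d$ vectors, because this generality is needed for longer windows.

**Theorem 2.1** (Cascade representation)**.** *Let $1\le m\le d$, $a=d-m$ and $\Delta_k=\det(\varepsilon_s^\top\varepsilon_t)_{k<s,t\le k+m}$. There are independent variables $B_I$, indexed by the intervals with $1\le|I|\le m$, such that*
$$B_I\sim\mathrm{Beta}\Big(\frac{a+|I|}2,\frac12\Big)\ \text{ if }|I|<m,\qquad B_I\sim\chi^2_d\ \text{ if }|I|=m,$$
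*and, almost surely,*
$$\Delta_k=\prod_{I\ni k}B_I\qquad\text{for all }k\in\mathbb Z.\tag{2}$$
*In particular, if $L=d$, then $\det\check S_k=d^{-d}\det\Sigma\prod_{I\ni k}B_I$ with $m=d$.*

*Remark 1.* Every finite joint moment $\mathbf E\prod_k\Delta_k^{\theta_k}$ is therefore an explicit product of gamma functions. For $L=d$ the noise is also unchanged under a time-varying scale $\Sigma_t=\sigma_t^2\Sigma$, which only multiplies $\det\check S_k$ by $\prod_{t=k+1}^{k+d}\sigma_t^2$.

We write $\xi_I=\log B_I-\mathbf E[\log B_I]$ and $Y_k=\sum_{I\ni k}\xi_I$. The next result says that a window longer than $d$ by $a$ observations behaves like the Gram determinant of a window shorter than $d$ by the same amount.

**Proposition 2.2** (Duality)**.** *Let $L=d+a$ with $0\le a<d$, and $m=d-a$. On an enlarged probability space there is a copy of the cascade (2) such that*
$$\det(L\check S_k)=\det\Sigma\cdot\Delta_k\,\Pi_k,\qquad 0\le k\le m.$$
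*For each $k$, $\Pi_k$ is independent of $\Delta_k$ and is distributed as a product of independent variables $\chi^2_{d+1},\dots,\chi^2_{d+a}$. For fixed $a$ and $d\to\infty$, we have $\max_{0\le k\le m}|\zeta_k-Y_k|\to0$ in probability.*

### 2.2 Consequences for trace thresholding

The log-Euclidean wavelet transform is linear in the matrix logarithms. Hence the noise in the trace of a whitened wavelet coefficient has the form $\zeta(\omega)=\sum_k\omega_k\zeta_k$, with finitely many nonzero deterministic weights. Let $\sigma^2(\omega)$ be its variance.

**Proposition 2.3** (Variances and thresholds)**.** *Let $L=d$.*

*(i) For $0\le h<d$,*
$$K(h):=\mathrm{Cov}(\zeta_0,\zeta_h)=\sum_{j=h+1}^d\psi'(j/2)=2\log\frac d{h+1}+O(1),$$
*and $K(h)=0$ for $h\ge d$. The long-run variance is $V_d=\sum_{j=1}^d(2j-1)\psi'(j/2)\sim4d$.*

*(ii) For Haar weights $\pm(2b)^{-1/2}$ on two adjacent runs of $b$ indices, $\sigma^2(\omega)=\pi^2/2$ if $b=1$. As $b\to\infty$, we have $\sigma^2(\omega)\sim4b\log2$ if $2b\le d$, and $\sigma^2(\omega)\to V_d$ if $d$ is fixed.*

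*(iii) In any linear statistic $\sum_q\omega_q\zeta_{qd}$ of disjoint windows, replace each $\zeta_{qd}$ by the average of $\zeta_{qd},\dots,\zeta_{qd+d-1}$. The variance is then multiplied by at most $V_d/(dK(0))$. This ratio is less than $1$ for $d\ge2$, and is asymptotic to $2/\log d$.*

*(iv) For all weights and all $x>0$,*
$$\mathbb P\Big(|\zeta(\omega)|>\sigma(\omega)\sqrt{2x}+\tfrac83\,x\max_k|\omega_k|\Big)\le2e^{-x}.$$

*Remark 2.* Part (ii) exhibits, for the trace at $L=d$, the effect observed in [3]. The noise variance grows with the scale, so a threshold calibrated on the finest scale is too small on coarse ones. Part (iii) shows that sliding nevertheless reduces the variance when the two pilots are normalised alike. Part (iv) supplies valid thresholds: with $x=(1+\epsilon)\log N$, all of $N$ pure-noise coefficients are removed with probability at least $1-2N^{-\epsilon}$.

## 3 The sliding pilot estimator in high dimension

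In this section $a\ge0$ is a fixed integer, $L=d+a$, $m=d-a$ and $d\to\infty$. We observe the windows $0\le k<m$.

### 3.1 Convergence to multiplicative chaos

For $\theta>-(a+1)/2$, which is the range where the expectation below is finite, define the random measure
$$\mu_{d,\theta}(du)=\frac{(\det\check S_{\lfloor mu\rfloor})^\theta}{\mathbf E[(\det\check S_0)^\theta]}\,du,\qquad 0\le u<1 .$$

**Theorem 3.1** (Multiplicative chaos)**.** *The following limits hold in law, for the weak topology.*

*(i) If $-\min\{1,(a+1)/2\}<\theta<1$, then $\mu_{d,\theta}\to\mathcal M_{\sqrt2|\theta|}$.*

*(ii) If $\theta=1$, or if $\theta=-1$ and $a\ge2$, then $\sqrt{\log d}\;\mu_{d,\theta}\to\mathcal M_{\sqrt2}$.*

*Remark 3.* The determinant itself sits exactly at the critical point. A constant multiple of $\det\check S_k$ is unbiased for $\det\Sigma$. Yet the average of these $m$ unbiased estimators, divided by $\det\Sigma$, tends to zero at the rate $(\log d)^{-1/2}$.

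### 3.2 Extreme values

**Theorem 3.2** (Maximum and minimum)**.** *(i) For every fixed $a\ge0$,*
$$\max_{0\le k<m}\zeta_k=2\log d-\tfrac32\log\log d+O_{\mathbb P}(1).$$

*(ii) If $a\ge2$, the same expansion holds for $-\min_{0\le k<m}\zeta_k$.*

*(iii) There are constants $C_0,C_1\in(0,\infty)$ such that, for every $x\in\mathbb R$,*
$$\begin{aligned}
a=0:&\quad\mathbb P\Big(-\min_{0\le k<m}\zeta_k\le\tfrac52\log d+x\Big)\to\mathbf E\exp\big(-C_0e^{-x/2}\mathcal M_{1/\sqrt2}[0,1]\big),\\
a=1:&\quad\mathbb P\Big(-\min_{0\le k<m}\zeta_k\le2\log d-\tfrac12\log\log d+x\Big)\to\mathbf E\exp\big(-C_1e^{-x}\mathcal M_{\sqrt2}[0,1]\big).
\end{aligned}$$

*Remark 4.* The Gaussian universal threshold $(2\,\mathrm{Var}[\zeta_0]\log m)^{1/2}$ equals $2\log d+O(1)$. For $L=d$, the deepest spurious dip of the pilot estimator exceeds this threshold by $25\%$ asymptotically. For $L=d+1$, it stays within the threshold with probability tending to one. The proof traces the difference to the factors $B_{\{k\}}$, each of which affects a single window.

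## 4 Numerical examples

The table evaluates the formulas of Proposition 2.3; no simulation is involved. The fourth column bounds the variance of the sliding pilot relative to disjoint windows. The last column is the ratio of the coarse-scale limit of the Haar variance to its finest-scale value.

| $d=L$ | $K(0)$ | $V_d$ | $V_d/(dK(0))$ | $2V_d/\pi^2$ |
|---|---|---|---|---|
| 2 | 6.58 | 9.87 | 0.75 | 2.00 |
| 4 | 8.16 | 19.06 | 0.58 | 3.86 |
| 8 | 9.66 | 36.37 | 0.47 | 7.37 |
| 16 | 11.11 | 69.72 | 0.39 | 14.13 |

## 5 Conclusion

At the shortest window length, the sliding determinant of Gaussian white noise is an exact multiplicative cascade. In high dimension it has the multifractal limits and the extremes of a log-correlated field, although the data have constant covariance. Such features of a sliding estimate are therefore not by themselves evidence of a signal.

We have not treated the traceless part of $\log\check S_k$ or serially dependent data. For $L>d$, the duality covers a stretch of about one window length. In Theorem 3.2(i) and (ii) we prove tightness only, and convergence in law remains open here.

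## A Three results on sums of independent variables

**(A1)** [19] Let $Z_i$ be finitely many independent centred variables with $\lambda\mathbf E[|Z_i|^3e^{\lambda|Z_i|}]\le\mathbf E[Z_i^2]$ for some $\lambda>0$. They can be coupled with independent centred Gaussian variables $g_i$ of the same variances so that, for an absolute constant $c>0$,
$$\mathbf E\exp\Big(c\lambda\max_k\Big|\sum_{i\le k}(Z_i-g_i)\Big|\Big)\le1+\lambda\Big(\sum_i\mathbf E[Z_i^2]\Big)^{1/2}.$$

**(A2)** [20] For independent centred $Z_i$ and $1\le p\le2$, $\mathbf E|\sum Z_i|^p\le2\sum\mathbf E|Z_i|^p$.

**(A3)** [17, Theorem 3.2] Let $G$ be a centred random walk with finite positive variance. Let $f$ be positive and increasing with $\sum j^{-3/2}f(j)<\infty$. Then $\mathbb P(G(j)\le f(j),\ 1\le j\le q)\le Cq^{-1/2}$. Moreover, for some $j_0$ and all $q\ge j_0$, $\mathbb P(G(j)\le-f(j),\ j_0\le j\le q)\ge cq^{-1/2}$.

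# Supplementary Material

## B Moments of the cascade

Let $|I|=w$ and $b=a+w$. From the Mellin transforms of the Beta and chi-squared laws, the cumulant of order $r\ge2$ of $\xi_I$ is
$$\kappa_r=(-1)^r(r-1)!\sum_{l\ge0}(-1)^l\Big(\frac2{b+l}\Big)^r\ \ (w<m),\qquad \kappa_r=(-1)^r(r-1)!\sum_{l\ge0}\Big(\frac2{b+2l}\Big)^r\ \ (w=m).$$
The alternating sum has convex decreasing terms, so it lies between half its first term and its first term. Writing $v_w=\mathrm{Var}[\xi_I]$, we obtain in both cases
$$|\kappa_r|\le2(r-1)!\,(2/w)^{r-2}v_w\qquad(r\ge3).\tag{B1}$$
Since $v_w=\psi'(b/2)-\psi'((b+1)/2)$ for $w<m$ and $v_m=\psi'(d/2)$, we also have
$$\sum_{w=j}^mv_w=\psi'\Big(\frac{a+j}2\Big),\qquad wv_w=\frac2w+O(w^{-2})\ \ (w<m),\qquad mv_m=2+O(m^{-1}).\tag{B2}$$

To treat the minimum we shall need to delete the intervals of length one. In Sections B and C, and in Sections D.4 and D.5, we therefore let $Y_k$ be the sum of $\xi_I$ over $I\ni k$ with $|I|\ge w_0$, where $w_0\in\{1,2\}$. Shorter intervals are ignored. Call $\theta$ *admissible* if $\theta>-(a+w_0)/2$.

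Put $\Lambda_w(\theta)=\log\mathbf E[e^{\theta\xi_I}]$. For fixed admissible $\theta$ and $w\ge w_0$, the cumulant series (for large $w$) gives
$$\Lambda_w(\theta)=\tfrac12\theta^2v_w+O(v_w/w),\quad\Lambda_w'(\theta)=\theta v_w+O(v_w/w),\quad\Lambda_w''(\theta)=v_w+O(v_w/w),\tag{B3}$$
and $\Lambda_w^{(4)}(\theta)=O(v_w/w^2)$. There are $w$ intervals of length $w$ containing a given point, and $\Lambda_w$ does not depend on $d$ for $w<m$. Hence, for some $C(\theta)\in(0,\infty)$,
$$\mathbf E[e^{\theta Y_0}]\sim C(\theta)\,d^{\theta^2}.\tag{B4}$$

## C Asymptotic properties of the cascade

Define $n$ by $2^n\le m<2^{n+1}$. We set $f(j)=3\log(1+j)$, which is subadditive, and $\lambda_n=\frac32\log n$.

### C.1 Long intervals

**Lemma C.1.** *Let $\mathcal B$ be a block of $2^l$ consecutive integers. For $k\in\mathcal B$, let $U_k$ be the sum of $\xi_I$ over the intervals $I\ni k$ that do not contain $\mathcal B$ and whose lengths lie in a given subset of $[2^l,m]$. Then $\mathbf E\max_{\mathcal B}U_k^2\le C$. If $\theta=\pm1$ is admissible, then $\mathbf E\max_{\mathcal B}e^{5\theta U_k/4}\le C$.*

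*Consequently, for fixed $r$, the intervals of length at least $2^{n-r}$ contribute $O_{\mathbb P}(1)$ to $Y_k$, uniformly in $0\le k<2^{n+1}$.*

*Proof.* Each interval in question contains exactly one endpoint of $\mathcal B$. Thus $U_k$ is the sum of two independent processes, one with independent centred increments as $k$ increases and the other as $k$ decreases. Each uses fewer than $2^l$ intervals of every length, so its total variance is bounded, by (B2). If $\theta=\pm1$ is admissible, so is $5\theta/4$. Both bounds now follow from (B3) and Doob's inequality.

For the last claim, use $2^{r+1}$ blocks of length $2^{n-r}$. The intervals containing a given block have total variance $O(1+r)$. □

Put $\ell=\lceil5\log_2n\rceil$ and $W=2^\ell\asymp(\log d)^5$. Write $Y_k=Y_k^<+Y_k^>$, where $Y_k^>$ collects the intervals with $|I|\ge W$.

**Lemma C.2.** *There is a coupling such that $\sup_{0\le u<1}|Y^>_{\lfloor mu\rfloor}-\sqrt2\,\Phi_{W/m}(u)|\to0$ in probability. Moreover, for fixed $\theta$,*
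$$\log\mathbf E[e^{\theta Y_0^>}]=\theta^2(\log(m/W)+1)+o(1).$$

*Proof.* The last statement follows from (B2) and (B3).

For each $w\ge W$, at most $2m$ intervals of length $w$ meet $[0,m)$. By (B1), the variables $\xi_I/\sqrt{v_w}$ satisfy the condition of (A1) with a fixed $\lambda$. Order them by position and couple them with standard Gaussian variables $g_I$, independently for different $w$.

The error $e_{w,k}=\sum_{I\ni k,|I|=w}(\xi_I-\sqrt{v_w}g_I)$ is a difference of two partial-sum errors. It is centred and has sub-exponential norm at most $C\sqrt{v_w}\log m$. By independence and (B2), $\sum_{w\ge W}e_{w,k}$ has sub-exponential norm at most $CW^{-1/2}\log m$. Its maximum over $k$ is therefore $O_{\mathbb P}(W^{-1/2}\log^2m)=o_{\mathbb P}(1)$.

Next consider the disjoint cells $\mathcal C_I=\{(x,y):[mx,mx+my]\cap\mathbb Z=I\}$. For $|I|=w$ their control measure is
$$\nu_w=\int_0^m(1-|z-w|)_+\,z^{-2}dz+m^{-1}\mathbb 1\{w=m\}=\tfrac12v_w(1+O(1/w)).$$
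Construct the white noise so that $\mathcal N(\mathcal C_I)=\sqrt{\nu_w}\,g_I$. The union of the cells with $I\ni k$ and $|I|\ge W$ differs from the set defining $\Phi_{W/m}(k/m)$ only where $|my-W|\le1$, hence by a set of measure $O(1/W)$. It follows that
$$\sum_{I\ni k,\,|I|\ge W}\sqrt{v_{|I|}}\,g_I-\sqrt2\,\Phi_{W/m}(k/m)$$
is centred Gaussian with variance $O(1/W)$. Its maximal modulus over $k$ is $O_{\mathbb P}(\sqrt{\log m/W})$.

Finally, increments of $\Phi_{W/m}$ at lag $h\le1/m$ have variance $2hm/W$. By Dudley's bound and Gaussian concentration, its largest oscillation over the intervals $[k/m,(k+1)/m]$ is also $O_{\mathbb P}(\sqrt{\log m/W})$. □

### C.2 Random walks across scales

This subsection and Section D.5 adapt the barrier method for branching random walks and log-correlated fields [1, 7]. Fix an admissible $\theta=\pm1$. *Level* $i$, for $1\le i\le n$, consists of the intervals with $2^{i-1}\le|I|<2^i$. Put
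$$\eta_{i,k}=\sum_{I\ni k,\ I\text{ in level }i}\big(\theta\xi_I-\Lambda_{|I|}(\theta)\big)-\log2,\qquad R_k(j)=\eta_{n,k}+\dots+\eta_{n-j+1,k}.$$
By (B2), (B3) and Lemma C.1, uniformly in $0\le k<2^{n+1}$,
$$\theta Y_k=R_k(n)+2n\log2+O_{\mathbb P}(1).\tag{C1}$$

For a walk $R$ made of $j$ such steps, define the probability $d\mathbb Q=2^je^{R(j)}d\mathbb P$. Under $\mathbb Q$ the $\xi_I$ remain independent. By (B2) and (B3), the step of level $i$ has mean $O(2^{-i})$ and variance $2\log2+O(2^{-i})$. The fourth central moments of its summands add up to $O(4^{-i})$.

Skorokhod embedding represents the centred step as a Brownian motion at a stopping time $\tau$ with $\mathbf E|\tau-2\log2|=O(2^{-i})$. So the steps $\eta_i$ can be coupled with variables $g_i\sim N(0,2\log2)$, the pairs being independent, such that
$$\|\eta_i-g_i\|_{L^2(\mathbb Q)}\le C2^{-i/2}.\tag{C2}$$

The same holds if we use the levels $l+1,l+2,\dots$, renumbered $1,2,\dots$. It also holds if in these levels we keep only the intervals containing a given block of $2^l$ integers. Indeed, this removes fewer than $2^l$ intervals of each length, which changes the mean and variance of the $i$th step by $O(2^{-i})$.

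**Lemma C.3.** *Let $\eta_1,\dots,\eta_n$ satisfy (C2). Put $R(j)=\eta_n+\dots+\eta_{n-j+1}$ and $\bar R(j)=R(n-j)-R(n)$.*

*(a) For $x,y\ge0$ and $z\in\mathbb R$,*
$$\mathbb Q\big(R(j)\le x+f(j)\text{ and }\bar R(j)\le y+f(j)\text{ for }j\le n/3;\ R(n)\in[z,z+1]\big)\le C(1+x)(1+y)n^{-3/2}.$$

*(b) There is $x_0\ge1$ with the following property. Let $\beta_j=x_0-f(j)$ for $j\le n/2$, and $\beta_j=x_0-\lambda_n-f(n-j)$ for $j>n/2$. Then, for large $n$,*
$$\mathbb Q\big(R(j)\le\beta_j\text{ for }j\le n;\ R(n)\ge-\lambda_n\big)\ge cn^{-3/2}.$$

*Proof.* We first show that there are constants $x_1,D$ such that, for large $q$ and all $x\ge0$,
$$\mathbb Q\big(Z(j)\le x+f(j),\ j\le q\big)\le C(1+x)q^{-1/2},\tag{C3}$$
$$\mathbb Q\big(Z(j)\le x_1-f(j),\ j\le q;\ -D\sqrt q\le Z(q)\le-\tfrac12\sqrt q\big)\ge cq^{-1/2}.\tag{C4}$$
Here $Z$ is a Gaussian walk, or $Z\in\{R,\bar R\}$ and $q=\lfloor n/3\rfloor$.

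*Gaussian walk $G$.* By (A3) and Harris' inequality for decreasing events, the event
$$\{G(j)\le-f(j),\ j\le q;\ G(q)\le-\sqrt q\}$$
has probability at least $cq^{-1/2}$. Let $\tau$ be the first time $G$ is positive. Optional stopping gives $\mathbf E[-G(q);\tau>q]\le\mathbf E[G(\tau)]<\infty$. By Markov's inequality we may add the condition $G(q)\ge-D\sqrt q$ for large $D$. This proves (C4), with $x_1=0$.

For (C3), precede the walk by $\lceil(1+x)^2\rceil$ steps that stay nonpositive and end below $-x$. By what was just shown, this has probability at least $c/(1+x)$. The concatenated walk stays below $f$, so (A3) gives (C3).

*The walks $R$ and $\bar R$.* Let $\mathcal E_i=\{|\eta_i-g_i|>2^{-i/4}\}$. Then $\mathbb Q(\mathcal E_i)\le C2^{-i/2}$, and $\sum_i2^{-i/4}<6$. The union of the $\mathcal E_i$ with $i>q/2$ has exponentially small probability. This proves (C3) and (C4) for $R$.

For (C3) with $\bar R(j)=-(\eta_1+\dots+\eta_j)$, let $i\le q/2$ be the last index for which $\mathcal E_i$ occurs, with $\mathcal E_0$ the sure event. For the next $\lfloor q/2\rfloor$ steps the Gaussian walk must stay below $x+f(i)+|\bar R(i)|+6+f(\cdot)$. By independence, the Gaussian bound and the Cauchy–Schwarz inequality, the total probability is at most
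$$Cq^{-1/2}\sum_{i\ge0}\mathbf E_{\mathbb Q}\big[\mathbb 1_{\mathcal E_i}(1+x+f(i)+|\bar R(i)|)\big]\le C(1+x)q^{-1/2}.$$

For (C4) with $\bar R$, let $H$ be the Gaussian event constructed above, for the steps $-g_i$ with $i_0<i\le q$. The same argument gives $\mathbb Q(H\cap\mathcal E_i)\le Ci2^{-i/4}q^{-1/2}$ for $i_0<i\le q/2$. So for a large fixed $i_0$, the event $H\setminus\bigcup_{i>i_0}\mathcal E_i$ has probability at least $cq^{-1/2}$. Independently of it, $\sum_{i\le i_0}|\eta_i|$ is bounded by a constant with probability at least $1/2$. This proves (C4).

*Conclusion.* The first $q$ steps, the last $q$ steps and the middle steps are independent. Outside an event of exponentially small probability, the middle walk is within $1/4$ of a Gaussian walk. It therefore ends in any given unit interval with probability at most $Cn^{-1/2}$. Together with (C3) this gives (a).

For (b), impose (C4) on $R$ and on $\bar R$. Then require that $R$ stay below $-\sqrt q/4$ during the middle steps, and that $R(n-q)\in\bar R(q)-\lambda_n+[0,1]$. By the Gaussian density and the reflection principle for the Brownian bridge, the conditional probability of this is at least $cn^{-1/2}$. On the resulting event $R(n)\in-\lambda_n+[0,1]$, and all constraints hold with $x_0=x_1+1$. □

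**Lemma C.4.** *For $x\ge0$, let $b_j=x+f(j)$ if $j\le n/2$, and $b_j=x-\lambda_n+f(n-j)$ if $j>n/2$. Then*
$$\mathbb P\big(R_k(j)>b_j\text{ for some }j\le n,\ 0\le k<2^{n+1}\big)\le C(1+x)e^{-x}.$$

*Proof.* Consider the first $j$ at which the barrier is exceeded for some $k$. Split the range of $k$ into $2^{j+1}$ blocks of length $2^{n-j}$, and fix one block $\mathcal B$ and a point $k_0\in\mathcal B$.

For $r\le j$ and $k\in\mathcal B$, write $R_k(r)=R^\circ(r)+U_k(r)$. Here $R^\circ$ comprises the intervals containing $\mathcal B$ and the terms $-\log2$. It is independent of the $U_k$, and Lemma C.3 applies to it with $j$ in place of $n$. Put
$$\Omega=\max_{k\in\mathcal B}U_k(j),\qquad\Omega'=\max_{r\le j}|U_{k_0}(r)|.$$
Since $\Lambda_w\ge0$, Lemma C.1 gives $\mathbf E[e^{5\Omega/4}]\le C$. The summands of $U_{k_0}$ have bounded total variance, so each moment of $\Omega'$ is bounded, by (B1), (B3) and Doob's inequality. Also $\Omega+\Omega'\ge0$.

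If $j\le n/2$, Markov's inequality bounds the probability of a crossing in $\mathcal B$ by $C2^{-j}e^{-x-f(j)}$.

If $j>n/2$, a first crossing in $\mathcal B$ forces $R^\circ(r)\le b_r+\Omega'$ for $r<j$, and $R^\circ(j)>b_j-\Omega$. For $r\le j/3$ we have
$$b_{j-r}-b_j\le C+f(n-j)+f(r).$$
If $j-r>n/2$, this is subadditivity. Otherwise $f(j-r)\le f(n-j)+f(r)$ and $n-j\ge n/4$, so that $\lambda_n\le f(n-j)+C$.

Condition on the $U_k$, change measure to $\mathbb Q$, and apply Lemma C.3(a) on each event $R^\circ(j)\in b_j-\Omega+[h,h+1]$, $h=0,1,\dots$. The conditional probability of a first crossing in $\mathcal B$ is at most
$$C\,2^{-j}e^{-b_j+\Omega}\,(1+x+\Omega')\,(1+f(n-j)+\Omega+\Omega')\,n^{-3/2}.$$
By Hölder's inequality its expectation is at most $C2^{-j}(1+x)e^{-x}(1+f(n-j))e^{-f(n-j)}$. Summing over the blocks and over $j$ completes the proof. □

## D Proofs of main results

### D.1 Proof of Theorem 2.1

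*Proof.* For $0\le h<m$, let $\delta_{t,h}$ be the squared distance from $\varepsilon_t$ to the span of $\varepsilon_{t-1},\dots,\varepsilon_{t-h}$. Given the past, orthonormalise $\varepsilon_{t-1},\dots,\varepsilon_{t-m+1}$ in this order and complete the result to an orthonormal basis. In this basis, $\delta_{t,h}=g_{h+1}^2+\dots+g_d^2$ with i.i.d. standard Gaussian $g_i$.

By the beta–gamma algebra, the variables
$$\delta_{t,0}\sim\chi^2_d,\qquad\delta_{t,h}/\delta_{t,h-1}\sim\mathrm{Beta}\Big(\frac{d-h}2,\frac12\Big),\quad1\le h<m,$$
are conditionally independent. Their conditional law does not depend on the past, so they are independent over all pairs $(t,h)$.

Assign the variable with index $(t,h)$ to the interval $I=\{t-m,\dots,t-h-1\}$. This is a bijection onto the intervals of length at most $m$, and $d-h=a+|I|$.

A Gram determinant is the product of successive squared distances, so $\Delta_k=\prod_{t=k+1}^{k+m}\delta_{t,t-k-1}$. The variable with index $(t,h)$ occurs in this product exactly when $t-m\le k\le t-h-1$. This is (2). □

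### D.2 Proof of Proposition 2.2

*Proof.* We may take $\Sigma=I_d$. Let $X$ be the $2d\times d$ matrix with rows $\varepsilon_1^\top,\dots,\varepsilon_{2d}^\top$, and $H=X^\top X$. Then $O_1=XH^{-1/2}$ is a uniform orthonormal frame, independent of $H$. Complete it to a Haar orthogonal matrix $(O_1,O_2)$ independent of $H$. The matrix $Z=O_2H^{1/2}$ then has i.i.d. standard Gaussian entries, and $Z^\top Z=H$.

Let $A$ be a set of $L$ row indices and $J$ its complement, so that $|J|=m$. Subscripts denote row selection. By Sylvester's identity and orthogonality,
$$\det(X_A^\top X_A)=\det H\,\det(I_m-O_{1,J}O_{1,J}^\top)=\det H\,\det(Z_JH^{-1}Z_J^\top).$$
Let $(U,N)$ be an orthogonal matrix, chosen as a function of $Z_J$, such that the $a$ columns of $N$ span the kernel of $Z_J$. Jacobi's identity gives $\det(U^\top H^{-1}U)=\det(N^\top HN)/\det H$. Hence
$$\det(X_A^\top X_A)=\det(Z_JZ_J^\top)\,\det(N^\top Z_A^\top Z_AN).$$
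Given $Z_J$, the matrix $Z_AN$ is standard Gaussian of size $L\times a$. So the last factor has the law claimed for $\Pi_k$, independently of $Z_J$.

Now list the rows of $Z$ with indices $L+1,\dots,2d,1,\dots,m$, in this order. These are $2m$ independent Gaussian vectors. For $A=\{k+1,\dots,k+L\}$, the set $J$ occupies the positions $k+1,\dots,k+m$ of the list. Theorem 2.1 applied to this list gives the representation.

Finally, $\zeta_k-Y_k=\log\Pi_k-\mathbf E[\log\Pi_k]$ has fourth moment $O(d^{-2})$ for fixed $a$. A union bound over $k$ finishes the proof. □

### D.3 Proof of Proposition 2.3

*Proof.* Here $a=0$ and $\zeta_k=Y_k$.

(i) Exactly $(w-h)_+$ intervals of length $w$ contain both $0$ and $h$. So $K(h)=\sum_w(w-h)_+v_w$, which is the stated sum by (B2). The asymptotics follow from $\psi'(j/2)=2/j+O(j^{-2})$.

(ii) For $b=1$ the variance is $K(0)-K(1)=\psi'(1/2)=\pi^2/2$. The limit for fixed $d$ holds because $K$ has finite support. For $0\le h\le d$,
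$$K(0)-K(h)=2\log(1+h)+C+O(1/(1+h)).$$
The weights sum to zero, so constants cancel. Riemann sums then give
$$\frac{\sigma^2(\omega)}b\to-\int_{-1}^1\!\int_{-1}^1\mathrm{sign}(uv)\log|u-v|\,du\,dv=4\log2 .$$

(iii) Since $K\ge0$, we have $\sigma^2(\omega)\le V_d\sum_k\omega_k^2$ for all weights. The averaged statistic thus has variance at most $d^{-1}V_d\sum_q\omega_q^2$, while the original one has variance $K(0)\sum_q\omega_q^2$. The sequence $2j-1$, $1\le j\le d$, increases and has mean $d$, whereas $\psi'(j/2)$ decreases strictly. Chebyshev's sum inequality gives $V_d<dK(0)$ for $d\ge2$.

(iv) We have $\zeta(\omega)=\sum_I\omega_I\xi_I$, where $\omega_I=\sum_{k\in I}\omega_k$ and $|\omega_I|\le|I|\max_k|\omega_k|$. Put $s=\frac83\max_k|\omega_k|$. By (B1) and the inequality $4/r\le(4/3)^{r-2}$, the cumulant of order $r\ge3$ of $\zeta(\omega)$ is at most $\frac12r!\,s^{r-2}\sigma^2(\omega)$ in modulus. Hence
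$$\log\mathbf E[e^{\lambda\zeta(\omega)}]\le\frac{\lambda^2\sigma^2(\omega)}{2(1-s|\lambda|)},\qquad|\lambda|<1/s .$$
The claim is the sub-gamma tail bound of [6, Section 2.4]. □

### D.4 Proof of Theorem 3.1

*Proof.* Let $\mu(du)=e^{\theta Y_{\lfloor mu\rfloor}}du/\mathbf E[e^{\theta Y_0}]$. We prove the two limits for $\mu$, for both values of $w_0$ and every admissible $\theta\in[-1,1]$. The theorem then follows from the case $w_0=1$ and Proposition 2.2, since $\mathbf E[e^{\theta(\zeta_0-Y_0)}]\to1$.

Define $\mu^>$ in the same way from $Y^>$. By Lemma C.2, (1) and the symmetry of $\Phi_\epsilon$, the measure $\mu^>$ has the asserted limits. It suffices to show that, for each subinterval $J\subset[0,1)$, the difference $\mu(J)-\mu^>(J)$ is $o_{\mathbb P}(1)$ if $|\theta|<1$, and $o_{\mathbb P}(n^{-1/2})$ if $|\theta|=1$.

Put $\pi_k=\mu^>(J\cap[k/m,(k+1)/m))$ and $F_k=e^{\theta Y_k^<}/\mathbf E[e^{\theta Y_k^<}]$. The difference equals $\sum_k\pi_k(F_k-1)$. The $F_k$ have mean one and are independent of the long intervals. Within each residue class modulo $W$ they are mutually independent.

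Choose $p\in(1,2]$ with $p\theta$ admissible. By (B2) and (B3), $\mathbf E[F_k^p]\le W^C$. Apply (A2) to each residue class. For any set $\mathcal K$ of indices determined by the long intervals, this gives
$$\mathbf E\Big[\Big|\sum_{k\in\mathcal K}\pi_k(F_k-1)\Big|^p\ \Big|\ \xi_I,\ |I|\ge W\Big]\le W^C\sum_{k\in\mathcal K}\pi_k^p.\tag{D1}$$

*Case $|\theta|<1$.* Choose $p$ such that also $p\theta^2<1$. By Lemma C.2, $\mathbf E\sum_k\pi_k^p\le Cm^{-(p-1)(1-p\theta^2)}$. Since $W$ is polylogarithmic in $m$, (D1) proves the claim.

*Case $|\theta|=1$.* Put $j=n-\ell$. By Lemma C.1, uniformly in $k$,
$$\pi_k\le O_{\mathbb P}(1)\,m^{-1}2^je^{R_k(j)}.$$
Let $\mathcal K=\{k:R_k(j)\le-n^{1/4}\}$. As $2^j\le m$ and $\mathbf E\sum_k\pi_k\le1$, we have $\sum_{\mathcal K}\pi_k^p=O_{\mathbb P}(e^{-(p-1)n^{1/4}})$. By (D1), the indices in $\mathcal K$ contribute $o_{\mathbb P}(n^{-1/2})$.

For the other indices, fix $x$ and let $\mathcal G_x$ be the event that no barrier in Lemma C.4 is crossed. Since $b_r\le x+f(r)$,
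$$\mathbf E\big[2^je^{R_k(j)};\,k\notin\mathcal K,\ \mathcal G_x\big]\le\mathbb Q\big(R_k(r)\le x+f(r),\ r\le j;\ R_k(j)>-n^{1/4}\big).$$
The endpoint ranges over $O(n^{1/4})$ unit intervals. On each of them, Lemma C.3(a) applies with $y=O(n^{1/4})$. The right-hand side is therefore $O(n^{-1})$, with a constant depending on $x$.

As $\mathbb P(\mathcal G_x)\to1$ when $x\to\infty$, uniformly in $d$, we get $\sum_{k\notin\mathcal K}\pi_k=O_{\mathbb P}(n^{-1})$. The same bound holds for $\sum_{k\notin\mathcal K}\pi_kF_k$, by the conditional Markov inequality. This proves the claim. □

### D.5 Proof of Theorem 3.2(i) and (ii)

*Proof.* Take $w_0=1$, with $\theta=1$, or with $\theta=-1$ and $a\ge2$. By Proposition 2.2 and (C1), we must show that $\max_{0\le k<m}R_k(n)=-\lambda_n+O_{\mathbb P}(1)$. The upper bound is Lemma C.4 at $j=n$.

For the lower bound, let $A_k$ be the event of Lemma C.3(b) for the walk $R_k$, and put $N=\sum_{0\le k<2^n}\mathbb 1_{A_k}$. On $A_k$ we have $R_k(n)\le x_0-\lambda_n$. Changing measure gives $\mathbb P(A_k)\ge c2^{-n}$, so $\mathbf E[N]\ge c$.

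Let $2^l\le|k-k'|<2^{l+1}$ and $j=n-l$. No interval of level at most $l$ contains both $k$ and $k'$. Thus $A_k$ and $A_{k'}$ are independent given the $\sigma$-field $\mathcal F$ generated by the higher levels. Put $s=R_{k'}(j)$. Changing measure on the remaining $l$ steps gives
$$\mathbb P(A_{k'}\mid\mathcal F)\le\mathbb 1\{s\le\beta_j\}\,2^{-l}e^{s+\lambda_n}\,\mathbb Q(A_{k'}\mid\mathcal F).$$
If $j>n/2$, this is at most $C2^{-l}e^{-f(l)}$.

If $j\le n/2$, apply Lemma C.3(a) to the remaining $l\ge n/2$ steps, with $x=x_0-s$ and $y=x_0$. The endpoint lies in an interval of length $x_0$, so $\mathbb Q(A_{k'}\mid\mathcal F)\le C(1+x_0-s)n^{-3/2}$. Since $x_0-s\ge f(j)$, the bound becomes $C2^{-l}(1+f(j))e^{-f(j)}$.

For each $k$ and $l$ there are at most $2^{l+1}$ indices $k'$. Summing over $l$ gives $\mathbf E[N^2]\le C\,\mathbf E[N]$. Hence, for large $n$,
$$\mathbb P\Big(\max_{0\le k<2^n}R_k(n)\ge-\lambda_n\Big)\ge\frac{(\mathbf E N)^2}{\mathbf E[N^2]}\ge c_0>0 .$$

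To raise this probability, fix $r$ and keep only the levels up to $n-r$. The range $[0,2^n)$ contains $2^{r-1}$ blocks of length $2^{n-r}$ separated by gaps of the same length. On these blocks the truncated fields are independent, and the last bound applies to each with $n-r$ in place of $n$.

With probability at least $1-(1-c_0)^{2^{r-1}}$, the truncated walk therefore ends above $-\lambda_n$ for some $k$. By Lemma C.1, the omitted $r$ levels change the endpoints by $O_{\mathbb P}(1)$. Since $r$ is arbitrary, the lower bound follows. □

### D.6 Proof of Theorem 3.2(iii)

*Proof.* Let $a\in\{0,1\}$ and $\alpha=(a+1)/2$. Write the full cascade as $Y_k=Y_k'+\xi_{\{k\}}$, where $Y'$ is the field with $w_0=2$. The $\xi_{\{k\}}$ are i.i.d. and independent of $Y'$. Since $B_{\{k\}}\sim\mathrm{Beta}(\alpha,1/2)$, there is $c_a>0$ with
$$\mathbb P(\xi_{\{k\}}<-y)\sim c_ae^{-\alpha y},\qquad y\to\infty.\tag{D2}$$

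The exponent $\theta=-\alpha$ is admissible for $Y'$. It is subcritical for $a=0$ and critical for $a=1$. Put $y_d=\frac52\log d$ if $a=0$, and $y_d=2\log d-\frac12\log\log d$ if $a=1$. Then $e^{-\alpha y_d}d^{1+\alpha^2}$ equals $1$ in the first case and $\sqrt{\log d}$ in the second. By (B4) and Section D.4,
$$\sum_{k=0}^{m-1}e^{-\alpha(y_d+Y_k')}\,\delta_{k/m}\ \to\ C(-\alpha)\,\mathcal M_{\sqrt2\alpha}\qquad\text{in law}.$$

The limit has no atoms, so the largest summand tends to zero in probability. In other words, $\min_k(y_d+Y'_k)\to\infty$ in probability, and (D2) applies uniformly in $k$. Therefore
$$\mathbb P\Big(\min_kY_k\ge-y_d-x\ \Big|\ Y'\Big)=\exp\Big(-(1+o_{\mathbb P}(1))\,c_ae^{-\alpha x}\sum_ke^{-\alpha(y_d+Y_k')}\Big).$$

Taking expectations gives the stated limits for $Y$, with $C_a=c_aC(-\alpha)$. They are continuous in $x$, so Proposition 2.2 transfers them to $\zeta$. □
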